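\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\usepackage[margin=1in]{geometry}

\theoremstyle{plain}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Corollary}{Corollary}[section]
\newtheorem{Proposition}{Proposition}[section]
\theoremstyle{remark}
\newtheorem{Remark}{Remark}[section]
\newcommand{\E}{{\rm E}}
\newcommand{\PP}{{\rm P}}
\newcommand{\dd}{\,{\rm d}}
\newcommand{\mle}{\hat\theta_n}

\title{The exceptional set and the worst-case rate in the normal approximation of the maximum likelihood estimator from $m$-dependent random variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine where, and how fast, the exact Maximum Likelihood Estimator (MLE) of a scalar parameter becomes normal when the data are stationary and $m$-dependent. Besides smoothness and identifiability, only moment bounds on two derivatives of the log-likelihood are assumed. The normal approximation can fail at every point of a set of parameter values if and only if that set is $\sigma$-porous. At almost every value, the Wasserstein error is at most $(\log n)^{-\gamma}$, for each $\gamma<1/2$, outside a set of sample sizes of logarithmic density zero. The exponent $1/2$ cannot be improved, and no rate holds at all sample sizes.
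\end{abstract}

{\it Key words}: Maximum likelihood estimator; $m$-dependence; normal approximation; Wasserstein distance; Fisher information; porosity

\section{Introduction}
For independent observations from a smooth model, the Maximum Likelihood Estimator (MLE) is asymptotically normal at every parameter value, with an error of order $n^{-1/2}$; see \cite{AR} and \cite{Pinelis} for explicit bounds. \cite{A} took up the same question for $m$-dependent data. His bound starts from a likelihood in which each observation is conditioned on its $m$ predecessors only. This is the likelihood of a Markov chain of order $m$, and $m$-dependence does not imply it. In the Gaussian example of that paper, for instance, the correlation at lag one is some $\rho\neq0$, so the partial correlation at lag two is $-\rho^2/(1-\rho^2)\ne0$. The bound therefore concerns the exact MLE only when the sequence is also Markov.

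In general the exact score is not a sum of locally dependent terms, and bounds for such sums, as in \cite{CGS} or \cite{CSZ}, do not apply. \cite{AB} allow dependence within groups of observations, but need the groups to be independent. For hidden Markov models, \cite{BRR} and \cite{DM} obtain asymptotic normality from exponential forgetting of the filter, which rests on positivity conditions. \cite{LY} show that local asymptotic normality need not survive a loss of information.

This paper treats the exact MLE with no factorisation and no forgetting assumption. For i.i.d.\ data our conditions give an error $n^{-1/2+o(1)}$ at every parameter value. For each $m\ge1$ the answer is different in two ways.
\begin{itemize}
\item The sets on which asymptotic normality can fail are exactly the $\sigma$-upper porous sets. Those on which it can fail along every subsequence are exactly the $\sigma$-lower porous sets (Theorem \ref{thm:porous}).
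\item At a typical parameter value and a typical sample size, the worst possible error is $(\log n)^{-1/2+o(1)}$ (Theorem \ref{thm:rate}).
\end{itemize}

Here is the geometric notion involved. For $A\subset\mathbb R$, let $\rho(A,\theta,r)$ be the largest radius of an open interval contained in $(\theta-r,\theta+r)\setminus A$. The set $A$ is \emph{upper porous at $\theta$} if $\limsup_{r\downarrow0}\rho(A,\theta,r)/r>0$, and \emph{lower porous at $\theta$} if the lower limit is positive. A set is upper (lower) porous if it is so at each of its points, and the prefix $\sigma$ denotes countable unions. The notion goes back to \cite{Dol}; see \cite{Zaj} for a survey. A $\sigma$-upper porous set is Lebesgue null and meagre, and may have Hausdorff dimension one. There are compact null sets which are not $\sigma$-upper porous, so the first result is strictly finer than an almost everywhere statement.

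Several ingredients are classical. We compare the likelihood with that of separated blocks, a version of the split-data likelihood of \cite{Ryden}, and use superadditivity of Fisher information; see \cite{KL}. Square roots of densities are expanded as in \cite{LC}, where almost everywhere results for independent data also appear. Tails are controlled by the method of \cite{IH}. Weighted series of approximation errors go back to \cite{FKK}. Our examples hide information in products of random signs, a device familiar from pairwise independence; see \cite{Janson}.

We now fix the notation. The parameter space is $\Theta=[0,1]$. Under each $\PP_\theta$ the sequence $(X_i)$, with values in a standard Borel space, is stationary and $m$-dependent, that is, $(X_j)_{j\le i}$ is independent of $(X_j)_{j>i+m}$ for all $i$. The density of $(X_1,\ldots,X_n)$ with respect to a $\sigma$-finite measure $\nu_n$ is $f_n(\cdot|\theta)$, and the log-likelihood is $\ell_n(\theta)$. Primes denote derivatives, and $I_n(\theta)=\E_\theta\ell_n'(\theta)^2$. The MLE $\mle$ is any measurable maximiser of $\ell_n$ over $\Theta$. With $d_W(F,G)$ the supremum of $|\E\varphi(F)-\E\varphi(G)|$ over $1$-Lipschitz functions $\varphi$, and $Z\sim{\rm N}(0,1)$, we study
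\[
d_n(\theta)=d_W\Bigl(\sqrt{I_n(\theta)}\,(\mle-\theta),\,Z\Bigr)\qquad\text{under }\PP_\theta .
\]

Section \ref{sec:bound} bounds $d_n(\theta)$ in terms of the failure of Fisher information to be additive. Sections \ref{sec:set} and \ref{sec:rate} prove the two main theorems, including the matching examples. Section \ref{sec:example} verifies the assumptions for functions of overlapping blocks of independent variables, and shows that even Gaussian inputs guarantee no rate.

\section{The general bound}\label{sec:bound}
A model is called \emph{regular} if the following hold.
\begin{itemize}
\item[(R.1)] For each $n$ and $\boldsymbol x$, the map $\theta\mapsto f_n(\boldsymbol x|\theta)$ is positive and has an absolutely continuous derivative.
\item[(R.2)] There is $K$ such that, for all $n$, $\E_\theta\ell_n'(\theta)^4\le Kn^2$ for every $\theta$ and $\E_\theta\ell_n''(\theta)^2\le Kn^2$ for almost every $\theta$.
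\item[(R.3)] There are $n_0$ and $c_0>0$ such that $\int\bigl(\sqrt{f_{n_0}(\cdot|s)}-\sqrt{f_{n_0}(\cdot|t)}\bigr)^2\dd\nu_{n_0}\ge c_0(s-t)^2$ for all $s,t\in\Theta$.
\end{itemize}
Given (R.1), compactness and Fatou's lemma show that (R.3) holds if the law of $(X_1,\ldots,X_{n_0})$ identifies $\theta$ and $I_{n_0}>0$ on $\Theta$. In this section the model is regular, and the positive constants $c,C$ depend only on $m,K,n_0,c_0$. Put
\[
J_n(\theta)=\frac{I_n(\theta)}{n+m},\qquad I(\theta)=\sup_nJ_n(\theta).
\]

\begin{Lemma}\label{lem:info}
{\rm(a)} $\E_\theta\ell_n'(\theta)=0$ for every $\theta$, and $\E_\theta\ell_n''(\theta)=-I_n(\theta)$ for almost every $\theta$. Given blocks of observations separated by gaps of at least $m$ sites, the conditional mean of $\ell_n'(\theta)$ is the sum of the scores of the blocks.

{\rm(b)} $I_n$ is non-decreasing in $n$, and $I_{a+b+m}\ge I_a+I_b$.

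{\rm(c)} $I_n\le Cn$ and $|I_n(s)-I_n(t)|\le Cn^{3/2}|s-t|$. If $n\ge n_0$, then $I_n\ge cn$.

{\rm(d)} If $b_n\to\infty$ and $t_n\to\theta$, then $\liminf J_{b_n}(t_n)\ge I(\theta)$. In particular $J_n(\theta)\to I(\theta)$.
\end{Lemma}
\begin{proof}
By (R.2), $\int|f_n'|\dd\nu_n\le C\sqrt n$, and $\int|f_n''|\dd\nu_n\le Cn$ almost everywhere. By Fubini's theorem, $f_n$ is differentiable in $L^1(\nu_n)$ with a Lipschitz derivative. This gives the two identities in (a). The last claim of (a) follows on differentiating the mean of a bounded function of the blocks, once with the full density and once with the product of the block densities. Jensen's inequality gives (b).

The derivative of $f_n\ell_n'^2$ is $f_n(\ell_n'^3+2\ell_n'\ell_n'')$, whose $L^1$ norm is at most $Cn^{3/2}$. This and (R.2) give the upper bounds in (c). The square root of the integral in (R.3) is at most $\frac12|\int_s^t\sqrt{I_{n_0}}|$, so $I_{n_0}\ge4c_0$. Finally, (b) gives $I_n\ge\lfloor(n+m)/(b+m)\rfloor I_b$. Taking $b=n_0$ completes (c). Taking any fixed $b$ and using the continuity of $I_b$ gives (d).
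\end{proof}

For a fixed true value $\theta$, write
\[
\theta_h=\theta+h/\sqrt n,\qquad \Lambda(h)=\exp\{\ell_n(\theta_h)-\ell_n(\theta)\},\qquad \hat h=\sqrt n(\mle-\theta).
\]
Unless indicated otherwise, expectations are taken under $\PP_\theta$.

\begin{Lemma}\label{lem:tail}
For $n\ge n_0$ and $x>0$, $\PP(|\hat h|\ge x)\le Ce^{-cx^2}$.
\end{Lemma}
\begin{proof}
The sample contains at least $cn$ independent blocks of length $n_0$. Discarding data can only increase the Hellinger affinity, so $\E\Lambda(h)^{1/2}\le e^{-ch^2}$ by (R.3). By the Cauchy--Schwarz inequality,
\[
\E\Lambda(h)^{3/4}\le e^{-ch^2/2},\qquad \E|(\Lambda^{3/4})'(h)|\le\sqrt{I_n(\theta_h)/n}\;e^{-ch^2/2}.
\]
Integrating the derivative gives $\E\sup_{|h|\ge x}\Lambda(h)^{3/4}\le Ce^{-cx^2}$, with a new $c$. Since $\Lambda(\hat h)\ge1$, Markov's inequality finishes the proof.
\end{proof}

For a block length $b\le n$, let $k=\lfloor(n+m)/(b+m)\rfloor$ and $r_i=n-(i-1)(b+m)$ for $1\le i\le k$. Note that $b\le r_k<2b+m$. Define
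\begin{equation}\label{eq:defect}
e_b(r,t)=I_r(t)-I_{r-b-m}(t)-I_b(t)\quad(r>b+m),\qquad
\Delta_{n,b}(t)=\frac1n\sum_{i=1}^{k-1}\sqrt{\frac ki}\;e_b(r_i,t).
\end{equation}
The non-negative number $e_b(r,t)$ is the information gained by filling one gap of $m$ sites.

\begin{Theorem}\label{thm:bound}
Let $b\ge n_0$, $k\ge8$ and $T=\log k$, and suppose that $\theta\pm T/\sqrt n\in\Theta$. Then
\begin{equation}\label{eq:bound}
d_n(\theta)\le CT^4\Bigl[\frac1k+\int_{-T}^T\Delta_{n,b}(\theta_h)\dd h\Bigr]^{1/2}.
\end{equation}
\end{Theorem}
\begin{proof}
Denote the square root in \eqref{eq:bound} by $\varepsilon$, and put $\eta=k^{-1/2}\le\varepsilon$. Then $c\eta^2\le b/n\le\eta^2$. Lemma \ref{lem:tail} gives $d_n\le C$, so we may assume that $T^4\varepsilon\le1$.

The $k$ blocks $(X_j:r_i-b<j\le r_i)$ are i.i.d. Let $\beta_i$ be the log-likelihood of block $i$, and split $\log\Lambda=B+R$, where
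\[
B(h)=\sum_{i=1}^k\{\beta_i(\theta_h)-\beta_i(\theta)\}.
\]
Put $v=kI_b(\theta)/n\in[c,C]$ and $u=B'(0)/v$. The standardised third absolute moment of $\beta_i'$ is bounded, by (R.2) and Lemma \ref{lem:info}(c). The Wasserstein bound for i.i.d.\ sums \citep[Chapter 4]{CGS} therefore gives
\begin{equation}\label{eq:clt}
d_W(\sqrt v\,u,Z)\le C\eta .
\end{equation}
Our task is to bound $\E|\hat h-u|$.

\medskip\noindent\textbf{Step 1: The block likelihood is nearly quadratic.}
Let $D=\int_{-T}^T|B''(h)+v|\dd h$. We construct an event $G_0$ with
\begin{equation}\label{eq:D}
\PP(G_0^c)\le CT^4\eta^2,\qquad \E[D\mathbf 1_{G_0}]\le CT^2\eta .
\end{equation}
Put $g_i(h)=\exp\{(\beta_i(\theta_h)-\beta_i(\theta))/2\}$. Then $g_i''=g_i(\beta_i''/2+\beta_i'^2/4)/n$, and $g_i^2$ is the likelihood ratio of the block. Hence, for almost every $h$,
\[
\|g_i'(0)\|_4\le C\eta,\qquad\|g_i''(h)\|_2\le C\eta^2,\qquad \E[g_i(h)g_i''(h)]=-\frac{I_b(\theta_h)}{4n}.
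\]
Let $V_i=\int_{-T}^T|g_i''|$ and $W_i=T(|g_i'(0)|+V_i)$, so that $\|V_i\|_2\le CT\eta^2$ and $\|W_i\|_2\le CT\eta$. On $[-T,T]$ we have $|g_i'-g_i'(0)|\le V_i$ and $|g_i-1|\le W_i$. Take $G_0=\{\max_iW_i\le1/2\}$. The fourth moment of $g_i'(0)$ and the second moment of $V_i$ give $\PP(W_i>1/2)\le CT^4\eta^4$, which proves the first part of \eqref{eq:D}.

Now $B''=2\sum_i(g_i''/g_i-g_i'^2/g_i^2)$. On $G_0$ this differs from $Q(h)=2\sum_i(g_i''(h)-g_i'(0)^2)$ by at most
\[
C\sum_i\bigl\{|g_i''(h)|W_i+V_i(|g_i'(0)|+V_i)+g_i'(0)^2W_i\bigr\},
\]
which has mean at most $CT\eta$. By independence, ${\rm Var}\,Q(h)\le C\eta^2$. Furthermore,
\[
\E g_i''(h)=-\frac{I_b(\theta_h)}{4n}+\E[(1-g_i(h))g_i''(h)]=-\frac{I_b(\theta)}{4n}+O(T\eta^3)
\]
by Lemma \ref{lem:info}(c), while $\E g_i'(0)^2=I_b(\theta)/(4n)$. Thus $\E Q(h)=-v+O(T\eta)$. Integration over $h$ completes the proof of \eqref{eq:D}.

\medskip\noindent\textbf{Step 2: The information in the gaps.}
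Define
\[
A^2=\int_{-T}^T\Lambda R'^2\dd h,\qquad \tilde A^2=\int_{-T}^T\frac{\Lambda R'^2}{|B'|+\eta}\dd h .
\]
The second quantity measures how much of $R'$ lies near the maximum of $B$, where it can move the MLE. We show that
\begin{equation}\label{eq:A}
\E A^2\le CT\varepsilon^2,\qquad \E\tilde A^2\le CT^3\varepsilon^2 .
\end{equation}
The factor $\Lambda(h)$ changes the measure to $\PP_t$, where $t=\theta_h$. We work under $\PP_t$ and evaluate all scores at $t$. Then $R'(h)=n^{-1/2}\sum_{i\le k}\zeta_i$, where
\[
\zeta_i=\ell_{r_i}'-\ell_{r_{i+1}}'-\beta_i'\quad(i<k),\qquad\zeta_k=\ell_{r_k}'-\beta_k' .
\]
Each $\zeta_i$ is a function of $X_1,\ldots,X_{r_i}$. For $i<k$, Lemma \ref{lem:info}(a) shows that $\zeta_i$ has mean zero given $X_1,\ldots,X_{r_{i+1}}$ and block $i$, and that $\E_t\zeta_i^2=e_b(r_i,t)$. Also $\E_t\zeta_k^2=I_{r_k}(t)-I_b(t)\le Cb$. So the $\zeta_i$ are orthogonal, and
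\begin{equation}\label{eq:delta}
\delta(h):=\E_tR'(h)^2=\frac{I_n(t)-kI_b(t)}n\le\Delta_{n,b}(t)+\frac Ck .
\end{equation}
This gives the first part of \eqref{eq:A}.

For $p=1,2,4,\ldots$ with $p\le k$, let
\[
\Gamma_p=n^{-1/2}\sum_{p\le i<2p,\ i\le k}\zeta_i,\qquad U_p=n^{-1/2}\sum_{i<p}\beta_i'.
\]
The pair $(\Gamma_p,B'(h)-U_p)$ is a function of $X_1,\ldots,X_{r_p}$, and is therefore independent of $U_p$. By the Berry--Esseen theorem,
\[
\sup_x\PP_t(|U_p+x|\le w)\le Cw\sqrt{k/p}\qquad(w\ge\eta),
\]
the case $p=1$ being trivial. Summing over the $O(T)$ dyadic values of $w$ between $\eta$ and $1$ gives $\sup_x\E_t(|U_p+x|+\eta)^{-1}\le CT\sqrt{k/p}$. As $R'(h)^2\le CT\sum_p\Gamma_p^2$, it follows that
\[
\E_t\frac{R'(h)^2}{|B'(h)|+\eta}\le CT^2\sum_p\sqrt{k/p}\;\E_t\Gamma_p^2\le CT^2\Bigl(\Delta_{n,b}(t)+\frac1k\Bigr).
\]
This proves the second part of \eqref{eq:A}.

\medskip\noindent\textbf{Step 3: The position of the maximum.}
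For a small constant $c_1\le\min(1,v/4)$, let
\[
G=G_0\cap\{|u|\le T-1,\ |\hat h|\le T,\ TD\le c_1,\ TA^2\le c_1\}.
\]
We claim that, on $G$,
\begin{equation}\label{eq:s}
s:=|\hat h-u|\le C(D+\eta+\tilde A).
\end{equation}
Put $q(h)=v\{u^2-(h-u)^2\}/2$. On $[-T,T]$ we have $|B'-q'|\le D$ and $|B-q|\le1$. The function $\psi=e^{R/2}$ satisfies $\psi(0)=1$ and $\int_{-T}^Te^B\psi'^2=A^2/4$. Let $\mathcal H$ be the smallest interval containing $0$ and $[u-1,u+1]$. On $\mathcal H$ we have $q\ge-v/2$, and so $e^B\ge c$. Hence $|\psi-1|\le C\sqrt TA\le1/2$ on $\mathcal H$, provided $c_1$ is small. It follows that $\Lambda\ge c$ on $\mathcal H$. Since $\Lambda(\hat h)\ge\Lambda(u)$,
\begin{equation}\label{eq:basic}
R(\hat h)-R(u)\ge B(u)-B(\hat h)\ge vs^2/2-Ds .
\end{equation}

Suppose that $s>1$. The right side of \eqref{eq:basic} is then at least $v/4$, so $\psi(\hat h)-\psi(u)\ge c\psi(\hat h)$. Between $u$ and $\hat h$ we have $B\ge B(\hat h)-2$. Therefore
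\[
1\le\Lambda(\hat h)\le Ce^{B(\hat h)}\{\psi(\hat h)-\psi(u)\}^2\le CTA^2\le Cc_1,
\]
which is false for small $c_1$. Thus $s\le1$.

If $s\le\max(4D/v,\eta)$, then \eqref{eq:s} holds. Otherwise, $|B'|+\eta\le Cs$ and $\Lambda\ge c$ between $u$ and $\hat h$. The integral of $R'^2$ over that segment is then at most $Cs\tilde A^2$. By \eqref{eq:basic} and the Cauchy--Schwarz inequality, $vs^2/4\le Cs\tilde A$. This proves \eqref{eq:s}.

\medskip\noindent\textbf{Step 4: Conclusion.}
We have $e^{-cT^2}\le C\eta$. By Lemma \ref{lem:tail} and \eqref{eq:clt}, both $\E(|\hat h|-T+2)_+$ and $\E(|u|-T+2)_+$ are at most $C\eta$. Together with \eqref{eq:D}, \eqref{eq:A} and Markov's inequality, this gives $\PP(G^c)\le CT^3\varepsilon$. Consequently
\[
\E|\hat h-u|\le C\,\E[(D+\eta+\tilde A)\mathbf 1_G]+2T\,\PP(G^c)+C\eta\le CT^4\varepsilon .
\]
It remains to replace the scale $\sqrt v$ by $\sqrt{I_n(\theta)/n}=\sqrt{v+\delta(0)}$, which costs at most $C\delta(0)$. By Lemma \ref{lem:info}(c), the non-negative function $\delta$ is bounded by $C$ and is $C$-Lipschitz. Hence $\delta(0)^2\le C\int_{-1}^1\delta\le C\varepsilon^2$, by \eqref{eq:delta}. Now \eqref{eq:clt} yields \eqref{eq:bound}.
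\end{proof}

\begin{Remark}
For i.i.d.\ observations $\Delta_{n,b}=0$. The choice $b=n_0$ then gives $d_n(\theta)=O(n^{-1/2}\log^4n)$ at every interior $\theta$. The phenomena in the next two sections are therefore caused by dependence.
\end{Remark}

\begin{Corollary}\label{cor:excess}
Let $0<\theta<1$.

{\rm(a)} For every $\gamma>0$ there are $T,\alpha>0$ such that, for all large $n$, the inequality $d_n(\theta)>\gamma$ implies $\max_{|h|\le T}J_n(\theta_h)>I(\theta)+\alpha$.

{\rm(b)} If $I$ is continuous at $\theta$, then $d_n(\theta)\to0$, and $\log\Lambda(h)$ converges in law, uniformly on compact sets, to $h\sqrt{I(\theta)}Z-h^2I(\theta)/2$.
\end{Corollary}
\begin{proof}
Fix $k\ge8$ and take $b=\lfloor(n+m)/k\rfloor-m$. For large $n$ this gives exactly $k$ blocks. By \eqref{eq:defect} and Lemma \ref{lem:info}(d), uniformly for $|h|\le T=\log k$,
\[
\Delta_{n,b}(\theta_h)\le\sqrt k\,\delta(h)\le\sqrt k\,\{J_n(\theta_h)-I(\theta)+o(1)\}.
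\]
Part (a) follows from \eqref{eq:bound} on choosing first $k$ large and then $\alpha$ small.

In (b) the integral in \eqref{eq:bound} tends to zero for each fixed $k$, because $J_n\le I$. So we may let $k\to\infty$ slowly enough that $T^4\varepsilon\to0$ and $v\to I(\theta)$. Then $d_n(\theta)\to0$, and $D,A\to0$ in probability by \eqref{eq:D} and \eqref{eq:A}. On a fixed interval $[-H,H]$ we have $|B-q|\le HD$ and $|\psi-1|\le\sqrt HA\exp(\sup_{[-H,H]}|B|/2)$. The claim follows from \eqref{eq:clt}.
\end{proof}

\section{The exceptional set}\label{sec:set}
\begin{Theorem}\label{thm:porous}
Let $m\ge1$ and $\mathcal E\subset(0,1)$.

{\rm(a)} There is a regular $m$-dependent model with $\limsup_nd_n(\theta)>0$ for all $\theta\in\mathcal E$ if and only if $\mathcal E$ is $\sigma$-upper porous.

{\rm(b)} There is a regular $m$-dependent model with $\liminf_nd_n(\theta)>0$ for all $\theta\in\mathcal E$ if and only if $\mathcal E$ is $\sigma$-lower porous.

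In both cases the model can be taken to be $1$-dependent, with a likelihood that is infinitely differentiable in $\theta$.
\end{Theorem}

Two lemmas are needed for the construction. The first builds $1$-dependent models in which prescribed pieces of information appear only beyond prescribed sample sizes. From now on constants may depend on the model.

\begin{Lemma}\label{lem:hide}
Let $(L_g,p_g)$ be a countable family, where the $L_g\ge2$ are integers, finitely many below any bound, and the $p_g:\Theta\to[-\frac12,\frac12]$ are smooth. Suppose that, for all $\theta$ and $n$,
\begin{equation}\label{eq:family}
\sum_g\frac{p_g'(\theta)^2}{L_g}\le C,\qquad\sum_{g:\,L_g\le n}\frac{p_g''(\theta)^2}{L_g}\le Cn .
\end{equation}
Then there is a regular $1$-dependent model in which, up to a term free of $\theta$,
\begin{equation}\label{eq:lik}
\ell_n(\theta)=-\frac n2(\bar Y-\theta)^2+\sum_g\sum_{r=1}^{N_g}\log\{1+\chi_{g,r}\,p_g(\theta)\}.
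\end{equation}
Here $\bar Y\sim{\rm N}(\theta,1/n)$ and the components with different $g$ are mutually independent. The count $N_g\le n/L_g$ has a law free of $\theta$, and stochastically dominates ${\rm Bin}(\lfloor n/(3L_g)\rfloor,1/12)$. Given $N_g$, the $\chi_{g,r}$ are i.i.d.\ signs with mean $p_g(\theta)$. For some constants $0\le\lambda_g\le1/L_g$,
\begin{equation}\label{eq:rateI}
I(\theta)=1+\sum_g\lambda_g\frac{p_g'(\theta)^2}{1-p_g(\theta)^2}.
\end{equation}
\end{Lemma}
\begin{proof}
Consider one pair $(L,p)$. Under a reference law, each site $i$ is marked with probability $1/L$ and carries two fair signs $\sigma_i,\tau_i$, all independently. Call $[s,t]$ a \emph{stretch} if $s<t$ are consecutive marked sites and $t-s\ge L$. Its sign is $\chi_{[s,t]}=\tau_s\sigma_{s+1}\cdots\sigma_t$. Give the sites $1,\ldots,n$ the density
\[
\prod_{\text{stretches }[s,t]\subset[1,n]}\{1+p(\theta)\chi_{[s,t]}\}
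\]
with respect to the reference law. Different stretches use disjoint sets of signs. Averaging over $\sigma_i$ and $\tau_i$ therefore deletes exactly the factors with $i\in[s,t]$, and the remaining factors do not involve site $i$. For $i=1$ and $i=n$, this shows that the densities define a stationary sequence. For $1<i<n$, it shows that the sequence is $1$-dependent.

The marks keep their reference law. Given the marks, the signs of the stretches are i.i.d.\ with mean $p(\theta)$. There are at most $n/L$ stretches. An interval of $3L$ sites contains one if its outer thirds contain marks and its middle third does not, and this has probability at least $(1-e^{-1})^2/4>1/12$.

Take such a sequence independently for each $g$, and adjoin i.i.d.\ variables $Y_i\sim{\rm N}(\theta,1)$. This gives \eqref{eq:lik}, which is a finite sum. So (R.1) holds, and the $Y_i$ ensure (R.3). Given the marks, the score of the double sum consists of independent centred terms bounded by $2|p_g'|$. Its fourth moment is thus at most $C(\sum_gN_gp_g'^2)^2\le Cn^2$. The second derivative of one term is
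\begin{equation}\label{eq:second}
\frac{(\chi-p)p''}{1-p^2}-\frac{p'^2}{(1+\chi p)^2}.
\end{equation}
Given the marks, the first parts of \eqref{eq:second} are independent and centred, with total variance at most $Cn^2$. The second parts add up to at most $Cn$ in absolute value. This proves (R.2). Finally, $\E N_g/n$ converges to the probability $\lambda_g$ that a stretch starts at a given site, and dominated convergence gives \eqref{eq:rateI}.
\end{proof}

The second lemma prevents the effects of different components from cancelling in the law of the MLE.

\begin{Lemma}\label{lem:rigid}
Let $M$ be a continuous non-negative random function on $\mathbb R$, independent of $Z$. Suppose that $\E M(h)=1$ for all $h$, and that $M=1$ on a fixed neighbourhood of zero. If $h^*$ maximises $e^{hZ-h^2/2}M(h)$ and $h^*\sim{\rm N}(0,1)$, then $M\equiv1$ almost surely.
\end{Lemma}
\begin{proof}
Let $\Psi(z)=\sup_h\{hz-h^2/2+\log M(h)\}$. Almost surely this convex function is finite at almost every $z$, and hence everywhere. A maximiser is a subgradient, so $h^*=\Psi'(Z)$ almost surely.

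Let $a>0$ be the supremum of those $h$ for which $M=1$ on $[0,h]$ almost surely, and suppose that $a<\infty$. If $h^*\in(0,a)$, then $h^*=Z$. As $h^*$ and $Z$ have the same law, $h^*=Z$ almost surely on $\{0<Z<a\}$. Thus $\Psi(z)=z^2/2$ on $[0,a]$.

For $h\ge a$ let $\tau(h)=\sup\{z:\Psi'(z)\le h\}\in[a,\infty]$. This is the right derivative of the Legendre transform $\Psi^*$. Since $\Psi^*(h)\le h^2/2-\log M(h)$ and $\Psi^*(a)\ge a^2/2$,
\begin{equation}\label{eq:logM}
\log M(h)\le-\int_a^hy(x)\dd x,\qquad\text{where }y(x)=\tau(x)-x\ge a-x .
\end{equation}
With $\Phi$ and $\phi$ the standard normal distribution function and density, put
\[
w(x)=\frac{\Phi(\tau(x))-\Phi(x)}{\phi(x)}=\int_0^{y(x)}e^{-xs-s^2/2}\dd s .
\]
As $\Phi(\tau(x))=\PP(h^*\le x\,|\,M)$, we have $\E w(x)=0$. The integrand is at most $e^{-as}$ for $s\ge0$, and at least $e^{-as}$ for $a-x\le s\le0$. Hence $aw\le1-e^{-ay}$. Also $w(x)\ge-(x-a)e^{x(x-a)}$, so $|aw|\le1$ on a fixed interval to the right of $a$. On that interval,
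\[
y\ge-a^{-1}\log(1-aw)\ge w+aw^2/4 .
\]
Let $\xi=-\int_a^h(w+aw^2/4)$ and $V=\int_a^h\E w^2$. For $h$ close to $a$ we have $|\xi|\le1$, and \eqref{eq:logM} gives
\[
1=\E M(h)\le\E e^\xi\le1+\E\xi+\E\xi^2\le1-\frac a4V+4(h-a)V .
\]
If also $h-a<a/16$, then $V=0$. So $M(h)\le e^\xi=1$, and therefore $M(h)=1$ almost surely. This contradicts the definition of $a$. The negative half-line is handled by symmetry.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:porous}]
\textbf{Step 1: Necessity.}
For rational $a$, let $F_a=\{t:I(t)\le a\}$. Suppose that $d_n(\theta)>\gamma>0$ for infinitely many $n$. Take $T$ and $\alpha$ from Corollary \ref{cor:excess}(a), and a rational $a\in(I(\theta),I(\theta)+\alpha/2)$. For each large $n$ of this kind there is $t_n$ with $|t_n-\theta|\le T/\sqrt n$ and $J_n(t_n)>a+\alpha/2$. The function $J_n$ is $C\sqrt n$-Lipschitz and $I\ge J_n$. So the interval of radius $\alpha/(2C\sqrt n)$ about $t_n$ misses $F_a$. Thus $\theta\in F_a$, and $F_a$ is upper porous at $\theta$. If $d_n(\theta)>\gamma$ for all large $n$, then $F_a$ is lower porous at $\theta$. The points of $F_a$ at which $F_a$ is upper (lower) porous form an upper (lower) porous set. The union over $a$ gives necessity in both parts.

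\medskip\noindent\textbf{Step 2: The model.}
Let $\mathcal E=\bigcup_{j\ge1}\mathcal E_j$, with each $\mathcal E_j$ non-empty and porous in the relevant sense. For each $j$, consider the maximal half-open dyadic intervals $Q$ with ${\rm dist}(Q,\mathcal E_j)\ge|Q|$. They are disjoint. Keep those with $Q\subset\Theta$ and $|Q|\le2^{-j}$. Fix a smooth function $\varphi:\mathbb R\to[0,1]$, supported in $[-\frac14,\frac14]$, with $\varphi(0)=1$. For $g=(j,Q)$, with $x_Q$ the centre of $Q$, set
\[
L_g=|Q|^{-2},\qquad p_g(t)=2^{-j}\varphi\Bigl(\frac{t-x_Q}{|Q|}\Bigr).
\]
Then $p_g'^2/L_g\le C4^{-j}$ and $p_g''^2/L_g\le C4^{-j}L_g$. For fixed $j$ the supports are disjoint, so \eqref{eq:family} holds. Take the model of Lemma \ref{lem:hide}.

Fix $\theta\in\mathcal E$, and write $\Lambda=\Lambda^0M_n$. The factor $\Lambda^0$ comes from the $Y_i$ and the components with $\theta\in Q$. The independent factor $M_n$ comes from all the other components, for which $p_g(\theta)=p_g'(\theta)=0$.

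The first group has at most one component for each $j$. It forms a regular model whose series \eqref{eq:rateI} converges uniformly and takes the value $I(\theta)$ at $\theta$. By Corollary \ref{cor:excess}(b), $\log\Lambda^0(h)$ converges in law to $h\sqrt{I(\theta)}Z-h^2I(\theta)/2$.

A component of the second group contributes only if $L_g\le n$. Its support is then at distance at least $|Q|/4\ge1/(4\sqrt n)$ from $\theta$. Hence $M_n=1$ on $[-\frac14,\frac14]$. The derivative of $\sqrt{M_n}$ has second moment at most $I_n(\theta_h)/(4n)\le C$, so $(M_n)$ is tight for uniform convergence on compact sets. By \eqref{eq:family} and the Cauchy--Schwarz inequality,
\[
\E M_n(h)^2\le\exp\Bigl\{n\sum_g\frac{(p_g(\theta_h)-p_g(\theta))^2}{L_g}\Bigr\}\le e^{Ch^2}.
\]
Every subsequential limit $M$ therefore satisfies $\E M(h)=1$.

\medskip\noindent\textbf{Step 3: Failure of normality.}
Let $\theta\in\mathcal E_j$; constants may now depend on $\theta$ and $j$. Suppose that $\rho(\mathcal E_j,\theta,r)\ge c_2r$, with $c_2>0$ fixed and $r$ small. By maximality, the interval $Q$ of the $j$th family which contains the centre of the hole satisfies $c_2r/4\le|Q|\le r$. It is one of those kept, and $\theta\notin Q$. For $n=\lceil48/(c_2r)^2\rceil$ and $g=(j,Q)$ we have $n\ge3L_g$, so $\PP(N_g\ge1)\ge1/12$. The numbers $h_n=\sqrt n(x_Q-\theta)$ are bounded. Since $p_g(\theta)=0$ and $p_g(x_Q)=2^{-j}$, the Hellinger affinity of this one component gives
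\begin{equation}\label{eq:aff}
\E\sqrt{M_n(h_n)}\le1-c .
\end{equation}
Under upper porosity this holds for infinitely many $n$. Under lower porosity it holds for all large $n$.

Suppose that $d_n(\theta)\to0$ along a sequence of such $n$. By Step 2 and Lemma \ref{lem:tail}, we may pass to a subsequence along which $h_n$ converges and $(\Lambda^0,M_n,\hat h)$ converges in law. The limit of $\hat h$ is ${\rm N}(0,1/I(\theta))$, and it maximises the limit of $\Lambda^0M_n$. After rescaling $h$ by $\sqrt{I(\theta)}$, Lemma \ref{lem:rigid} gives $M\equiv1$. This contradicts \eqref{eq:aff}, and proves sufficiency in both parts.
\end{proof}

\section{The worst-case rate}\label{sec:rate}
The logarithmic density of a set $S$ of integers is the limit of $(\log N)^{-1}\sum_{n\in S,\,n\le N}1/n$.

\begin{Theorem}\label{thm:rate}
{\rm(a)} In every regular $m$-dependent model, and for every compact $\Theta'\subset(0,1)$,
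\begin{equation}\label{eq:series}
\sum_{n\ge3}\frac1{n(\log\log n)^{10}}\int_{\Theta'}d_n(\theta)^2\dd\theta<\infty .
\end{equation}
For almost every $\theta$ and every $\gamma<1/2$, the set $\{n:d_n(\theta)>(\log n)^{-\gamma}\}$ has logarithmic density zero.

{\rm(b)} There are integers $\kappa$ and $q>2\kappa$ with the following property. For every positive sequence $(a_g)$ with $\sum_ga_g^2<\infty$, there is a regular $1$-dependent model in which, for every $\theta\in(0,1)$, $d_n(\theta)\to0$ but
\[
d_n(\theta)\ge a_g\qquad\text{for }\kappa q^g\le n\le2\kappa q^g\text{ and all large }g .
\]
\end{Theorem}

\begin{Remark}
Take $a_g=1/\{\sqrt g\log(g+1)\}$ in (b). Then, for every $\theta\in(0,1)$ and $\gamma>1/2$, we have $d_n(\theta)>(\log n)^{-\gamma}$ on a set of positive logarithmic density. So the exponent in (a) is sharp. Since $(a_g)$ may decrease arbitrarily slowly along a subsequence, the exceptional sample sizes cannot be removed either.
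\end{Remark}

\begin{proof}
\textbf{Step 1: The upper bound.}
For large $j$ let $n_j=2^j-m$. By Lemma \ref{lem:info}, the numbers $\alpha_j=\int_\Theta(J_{n_j}-J_{n_{j-1}})$ are non-negative and summable. Put $s=s_j=\lceil2\log_2j\rceil$. For $n_{j-1}<n\le n_j$, apply Theorem \ref{thm:bound} with $b=n_{j-s}$, so that $2^{s-1}\le k\le2^s$. Integration over $\theta$ gives
\begin{equation}\label{eq:int}
\int_{\Theta'}d_n^2\le Cs^9\Bigl(2^{-s}+\int_\Theta\Delta_{n,b}\Bigr).
\end{equation}
By telescoping and the monotonicity of $I_r$ in $r$,
\[
\sum_{b+m<r\le n_j}e_b(r,\cdot)\le(b+m)I_{n_j}-(n_j-b-m)I_b\le2^{2j-s}\bigl(J_{n_j}-J_b+C2^{-s}\bigr).
\]
For fixed $i$, distinct values of $n$ give distinct values of $r_i$ in \eqref{eq:defect}. Also $\sum_{i\le2^s}\sqrt{2^s/i}\le2^{s+1}$. Hence
\[
\sum_{n_{j-1}<n\le n_j}\frac{\Delta_{n,b}}n\le C\bigl(J_{n_j}-J_b+2^{-s}\bigr).
\]
Since $s_j$ is of order $\log\log n$, \eqref{eq:int} shows that the terms of \eqref{eq:series} with $n_{j-1}<n\le n_j$ add up to at most
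\[
\frac C{j^2}+\frac C{s_j}\sum_{j-s_j<i\le j}\alpha_i .
\]
Each $\alpha_i$ occurs for $O(s_i)$ values of $j$, all with $s_j\ge s_i$. This proves \eqref{eq:series}.

For almost every $\theta$ the series therefore converges without the integral. If $\gamma<1/2$, it follows that $\sum1/(n\log n)$, taken over those $n\ge3$ with $d_n(\theta)>(\log n)^{-\gamma}$, is finite. Kronecker's lemma completes the proof of (a).

\medskip\noindent\textbf{Step 2: The model for the lower bound.}
In Lemma \ref{lem:hide}, write $S_g=\sum_r\chi_{g,r}$. Given $N_g\ge1$, the probability that $S_g=0$ is at most $N_g^{-1/2}$. So there is an absolute integer $\kappa\ge25$ such that $\PP(S_g=0)\le1/10$ whenever $n\ge\kappa L_g$. Put $H=4000\kappa$ and $q=(320H)^2$, and choose $g_0\ge1$ with $H^2\sum_{g\ge g_0}a_g^2\le1/640$. For $g\ge g_0$, set
\[
L_g=q^g,\qquad\omega_g=\sqrt{L_g}/a_g,\qquad p_g(t)=Ha_g^2\sin(\omega_gt).
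\]
Then $p_g'^2/L_g\le H^2a_g^2$ and $|p_g''|\le HL_g$, so \eqref{eq:family} holds. The series \eqref{eq:rateI} converges uniformly. By Corollary \ref{cor:excess}(b), $d_n(\theta)\to0$ for every $\theta\in(0,1)$.

\medskip\noindent\textbf{Step 3: The MLE stays close to a lattice.}
Let $\kappa L_g\le n\le2\kappa L_g$. Components with index above $g$ are absent from \eqref{eq:lik}. Write $\ell_n=F+F_g$, where $F_j$ denotes the contribution of component $j$. By \eqref{eq:second},
\[
\sup_\Theta|F_j''|\le2HL_j|S_j|+6nH^2a_j^2,\qquad\text{while}\qquad\E|S_j|\le\sqrt{n/L_j}+nHa_j^2/L_j .
\]
Therefore
\[
\E\sum_{g_0\le j<g}\sup_\Theta|F_j''|\le n\Bigl(4Hq^{-1/2}+8H^2\sum_{j\ge g_0}a_j^2\Bigr)\le\frac n{40}.
\]
Using also Lemma \ref{lem:tail}, we see that with probability at least $7/8-o(1)$ three things hold: $F''\ge-2n$ on $\Theta$, $S_g\ne0$, and $\mle\pm2\pi/\omega_g\in\Theta$.

On this event, $\mle$ lies between two maximisers $t_\pm\in\Theta$ of the periodic function $F_g$, at distance $2\pi/\omega_g$ from each other. The bound on $F''$ gives $F(\mle)\le\max F(t_\pm)+n\pi^2/\omega_g^2$. As $\mle$ maximises $F+F_g$,
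\[
\max F_g-F_g(\mle)\le2\pi^2\kappa a_g^2 .
\]
As a function of $p_g$, the term $F_g$ has derivative $(S_g-N_gp_g)/(1-p_g^2)$. This has constant sign and absolute value at least $1/2$, because $N_g|p_g|\le2\kappa Ha_g^2\le1/2$. Hence
\[
1-|\sin(\omega_g\mle)|\le4\pi^2\kappa/H<0.01,
\]
and so $\E|\sin(\omega_g\mle)|\ge0.85$ for large $g$.

Now use the test function $x\mapsto|\sin(\omega_g\theta+\omega_gx/\sqrt{I_n(\theta)})|$. Its frequency tends to infinity, so its mean at $Z$ tends to $2/\pi<0.64$. Since $I_n\ge n$, its Lipschitz constant is at most $1/(5a_g)$. Thus $d_n(\theta)\ge0.2\times5a_g=a_g$ for large $g$.
\end{proof}

\section{Example: functions of overlapping blocks}\label{sec:example}
Let $X_i=F(\xi_i,\ldots,\xi_{i+m})$, where the $\xi_i$ are i.i.d.\ with a law depending on $\theta$, and $F$ is measurable and does not depend on $\theta$. The overlapping sums in \cite{A} are of this form, after the summands have been grouped. The likelihood of $(X_1,\ldots,X_n)$ usually has no closed form, but none is needed to check our assumptions.

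\begin{Proposition}\label{prop:block}
If a single $\xi_1$ satisfies {\rm(R.1)} and {\rm(R.2)} with $n=1$, then $(X_i)$ satisfies {\rm(R.1)} and {\rm(R.2)}, whatever $F$ is.
\end{Proposition}
\begin{proof}
Let $G(\theta)$ be the likelihood of $\xi_1,\ldots,\xi_{n+m}$. By independence, $\|G'/G\|_4\le C\sqrt n$ and $\|G''/G\|_2\le Cn$ under $\PP_\theta$, the latter for almost every $\theta$. Let $\nu_n$ be the law of $\boldsymbol X=(X_1,\ldots,X_n)$ at $\theta=0$, and take $f_n(\boldsymbol x|\theta)=\E_0[G(\theta)/G(0)\,|\,\boldsymbol X=\boldsymbol x]$. By Fubini's theorem, (R.1) holds outside a $\nu_n$-null set, and
\[
\ell_n'=\E_\theta[G'/G\,|\,\boldsymbol X],\qquad\ell_n''+\ell_n'^2=\E_\theta[G''/G\,|\,\boldsymbol X].
\]
Jensen's inequality gives (R.2).
\end{proof}

Subject only to (R.3), the exact MLE in every such model is thus asymptotically normal outside a $\sigma$-upper porous set, and satisfies \eqref{eq:series}. Even for Gaussian inputs, however, there is no rate valid at all sample sizes.

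\begin{Proposition}
Let $\xi_i=(\xi_{i,j})_{j\ge0}$ have independent coordinates $\xi_{i,j}\sim{\rm N}(2^{-j}\theta,1)$. For every sequence $\varepsilon_n\to0$ there is a regular model $X_i=F(\xi_i,\xi_{i+1})$ in which, for every $\theta\in(0,1)$, $d_n(\theta)\to0$ but $d_n(\theta)>\varepsilon_n$ infinitely often.
\end{Proposition}
\begin{proof}
For numbers $0<\delta_j\le2^{-j}$, to be chosen, let
\[
X_i=\bigl(\xi_{i,0},\ (\xi_{i+1,j}-\xi_{i,j},\ \xi_{i,j}\bmod\delta_j)_{j\ge1}\bigr).
\]
The input is a Gaussian shift family with finite information. By Proposition \ref{prop:block} and the presence of $\xi_{i,0}$, the model is regular, with constants free of the $\delta_j$. It extends to all real $\theta$, and a shift of the input induces a bijection of the sample space. Hence $I_n$ does not depend on $\theta$, and $d_n(\theta)\to0$ by Corollary \ref{cor:excess}(b).

Let $\tilde\theta_n$ maximise the likelihood over $\mathbb R$. It is almost surely unique, by the convexity argument at the start of the proof of Lemma \ref{lem:rigid}. The proof of Lemma \ref{lem:tail} applies to it, since $\E\Lambda(h)^{1/2}\le e^{-h^2/8}$. The law of $\tilde\theta_n-\theta$ is free of $\theta$, so differentiating $\E_\theta\tilde\theta_n$ gives $\E[\ell_n'(\theta)(\tilde\theta_n-\theta)]=1$. Therefore
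\begin{equation}\label{eq:CR}
\E\bigl\{\ell_n'(\theta)/\sqrt{I_n}-\sqrt{I_n}(\tilde\theta_n-\theta)\bigr\}^2=I_n\E(\tilde\theta_n-\theta)^2-1 .
\end{equation}

Coordinate $j\ge1$ reveals the mean of $\xi_{1,j},\ldots,\xi_{n+1,j}$ modulo $\delta_j$, together with differences that are ancillary and independent of this mean. If $\delta_j=(n+1)^{-1/2}$, it contributes to the score an independent summand with the law of $2^{-j}\sqrt{n+1}\,V$. Here $V=\E[Z\,|\,Z\bmod1]$ is bounded and not constant.

We claim that for each $j$ there is $\gamma_j>0$ such that $d_n(\theta)\ge\gamma_j$ whenever $n\ge1/\gamma_j$, $\delta_j=(n+1)^{-1/2}$ and $\theta\in[2^{-j},1-2^{-j}]$, regardless of the other $\delta_i$. Otherwise $d_n(\theta)\to0$ along a sequence of such choices with $n\to\infty$. By the tail bound, $\PP(\mle\ne\tilde\theta_n)\to0$ and the right side of \eqref{eq:CR} tends to zero. The standardised score then converges in law to $Z$. Passing to a subsequence, we obtain the normal law as the convolution of the law of a non-zero multiple of $V$ with another law. This contradicts Cram\'er's theorem that independent summands of a normal variable are normal or constant.

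Finally, choose $n_j\ge\max(4^j,1/\gamma_j)$ with $\varepsilon_{n_j}<\gamma_j$, and set $\delta_j=(n_j+1)^{-1/2}$.
\end{proof}

\noindent\textbf{\textit{Remarks}}\quad Three questions are left open. We do not know whether the iterated logarithm in \eqref{eq:series} can be dropped; by Theorem \ref{thm:rate}(b), the weight $1/n$ would be the best possible. The examples in Theorems \ref{thm:porous} and \ref{thm:rate} are extremal among all regular models, and the subclass in Proposition \ref{prop:block} may have smaller exceptional sets and a better logarithmic exponent. Lastly, the proof of Theorem \ref{thm:bound} integrates along an interval, so the sharp exponent for a vector parameter needs a further argument.

\end{document}
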